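# Sharp crossing probabilities for a monitoring martingale, uniformly in time and in the local level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream can be monitored for change by testing each observation at a local level $\alpha$ and following the centered number of rejections $M_t(\alpha)$. Basu and Proksch bound this martingale by an iterated-logarithm curve, for one $\alpha$ fixed in advance and after a waiting time. We bound the probability that $M_t(\alpha)$ crosses a concave surface, over all $t\ge1$ and all $\alpha$ at once. As a special case, every nondecreasing sequence $h_t\ge6$ satisfies

$$\mathbb P\Big(\exists t\ge1,\ \exists\alpha:\ M_t(\alpha)>\sqrt{th_t/2}+2\Big)\le\sum_{t\ge1}\frac{h_t}{t}e^{-h_t}.$$

The right side is the series in Chung's integral test, and the constant $1$ in front of it is best possible. A variance-adaptive version also has the best constant. We obtain explicit thresholds whose false alarm probability is at most $\delta$ and is asymptotic to $\delta$ as $\delta\to0$. The proofs use three ballot-type estimates in place of mixtures or stitching.

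## 1. Introduction

Wearable sensors record a run stride by stride, and fatigue appears as a slow departure from the movement pattern of the rested athlete. Basu and Proksch (2023) detect this departure by testing each stride at level $\alpha$ and counting rejections. An alarm is raised when the centered count $M_t(\alpha)$ passes a threshold.

Their main theorem supplies the threshold. For a fixed $\alpha\le1/2$, it states that with probability at least $1-\delta$ the martingale stays below a curve $\Gamma_t^{\rm LIL}$ from some time $s_0$ onwards. In their working example $\alpha=0.2$,

$$\Gamma_t^{\rm LIL}=\sqrt{0.7t\big(\log\log(0.2t)+\tfrac12\log(10/\delta)\big)},\qquad s_0=780\log(1/\delta).\tag{1}$$

For every choice of their parameters, $(\Gamma_t^{\rm LIL})^2\sim c\,t\alpha(1-\alpha)\log\log t$ with $c>4$, whereas the law of the iterated logarithm (LIL) has $c=2$.

For a single level, mixture martingales already remove most of this loss. However, the best level depends on the unknown change, so one would like to monitor all levels. For that problem, the nonasymptotic bounds known to us come from union bounds or mixtures, and none gives the correct order of the crossing probability at the LIL scale.

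**Our contributions.**

1. We prove a crossing inequality for general concave boundaries in the two variables $(t,\alpha)$, with no waiting time (Theorem 3).
2. We deduce series bounds for one level, for all levels with a common threshold, and for all levels with a variance-adaptive threshold (Theorem 1).
3. We show that all three constants are optimal. The resulting thresholds asymptotically spend the whole error budget, so even the additive constant in their exponent cannot be lowered (Theorem 2).

Sections 2 and 3 give the model and earlier work. Section 4 states the results and the monitoring procedure. The general inequality and all proofs are in the Appendix.

## 2. Basic model assumptions

The $i$-th observation yields a p-value $U_i$, and the local test at level $\alpha$ rejects if $U_i\le\alpha$. Under the global null hypothesis, $U_1,U_2,\dots$ are independent and uniform on $(0,1)$. For each fixed $\alpha$ the rejections are then i.i.d. Bernoulli($\alpha$), which is the model of Basu and Proksch.

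All upper bounds extend to adapted p-values $P_i$ with $\mathbb P(P_i\le\alpha\mid\mathcal F_{i-1})\le\alpha$ for all $\alpha$. Indeed, let $F_i$ be the conditional distribution function of $P_i$, and draw $U_i$ uniformly from $[F_i(P_i-),F_i(P_i)]$. The $U_i$ are i.i.d. uniform and $U_i\le P_i$, so passing to the $U_i$ can only add rejections.

## 3. Mathematical preliminaries

**Definition 1** (Test statistic). For $\alpha\in[0,1]$, put

$$N_t(\alpha)=\sum_{i\le t}\mathbb 1\{U_i\le\alpha\},\qquad M_t(\alpha)=N_t(\alpha)-t\alpha,\qquad M_t^*=\sup_\alpha M_t(\alpha).$$

We write $V=t\alpha(1-\alpha)$ for the variance and $u=\log\frac{\alpha}{1-\alpha}$ for the logit of the level. The $j$-fold iterated logarithm is $\log_j$.

**Definition 2** (False alarm). A boundary $\Gamma_t(\alpha)$ raises a false alarm if, under the null hypothesis, $M_t(\alpha)>\Gamma_t(\alpha)$ for some $t\ge1$ and some monitored $\alpha$.

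### 3.1 Related literature

**3.1.1 Martingale bounds for one level.** The theorem of Basu and Proksch adapts Balsubramani (2014). Sharper bounds follow from the mixtures of Robbins and Siegmund (1970); see Howard et al. (2021) and Kaufmann and Koolen (2021). Balsubramani (2026) relates such mixtures to the Kolmogorov–Erdős test. For one level the optimal growth is therefore known, and Theorem 1(a) only adds an explicit form with a sharp constant.

**3.1.2 Bounds for all levels.** At a fixed time, Massart (1990) proved

$$\mathbb P(M_t^*\ge x)\le e^{-2x^2/t}\qquad\text{for } x>0\text{ with }e^{-2x^2/t}\le\tfrac12.\tag{2}$$

The closest time-uniform result is Theorem 2 of Howard and Ramdas (2022). For $C\ge7$, it bounds $\sup_\alpha|M_t(\alpha)|$ for all $t$ by $0.85\sqrt{t(\log\log(et)+C)}$, with error probability $1612e^{-1.25C}$. The factor $0.85$ can be moved towards $1/\sqrt2$ at the cost of larger constants. Their variance-adaptive bound grows like $\sqrt{t\log t}$ for $\alpha\ne1/2$.

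Other anytime-valid bands are due to Manole and Ramdas (2023), Mineiro and Howard (2023), Clerico et al. (2025) and Hultberg et al. (2026). Our iterated-logarithm penalty for extreme levels follows the fixed-sample idea of Dümbgen and Wellner (2023).

**3.1.3 Integral tests and ballot theorems.** Chung (1949) proved that, for $h_t\uparrow\infty$, the event $\sup_\alpha|M_t(\alpha)|>\sqrt{th_t/2}$ occurs finitely or infinitely often according as $\sum h_te^{-h_t}/t$ converges or diverges. Related asymptotic results are in Adler and Brown (1986) and Chan and Lai (2006). These give no error guarantee at a prescribed $\delta$.

Replacing a curved boundary by its tangent is a classical device for Brownian motion (Strassen, 1967; Lerche, 1986). We apply it in both variables, together with ballot theorems (Takács, 1967). Ford (2006) estimates probabilities like the one in Lemma 3, with unspecified constants in the error terms.

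## 4. Theoretical results

**Theorem 1.** Let $h_t\ge6$ be nondecreasing in $t$.

**(a) One level.** For every $\alpha\in(0,1)$,

$$\mathbb P\Big(\exists t\ge1:\ M_t(\alpha)>\sqrt{2Vh_t}+\frac{h_t}3+3\Big)\le\frac1{2\sqrt\pi}\sum_{t\ge1}\frac{h_t^{1/2}e^{-h_t}}t.$$

**(b) All levels, common threshold.**

$$\mathbb P\Big(\exists t\ge1:\ M_t^*>\sqrt{th_t/2}+2\Big)\le\sum_{t\ge1}\frac{h_te^{-h_t}}t.$$

**(c) All levels, variance-adaptive threshold.** Let $h_t=h_t(\alpha)$ depend on $\alpha\in(0,1)$. Suppose that $\bar h_t=\sup_\alpha h_t(\alpha)$ is finite and that $\alpha\mapsto\sqrt{\alpha(1-\alpha)h_t(\alpha)}$ is concave. Then

$$\mathbb P\Big(\exists t\ge1,\ \exists\alpha:\ M_t(\alpha)>\sqrt{2Vh_t(\alpha)}+\frac{\bar h_t}3+8\Big)\le\frac1{2\sqrt\pi}\sum_{t\ge1}\int_0^1\frac{h_t(\alpha)^{3/2}e^{-h_t(\alpha)}}{1+V}\,d\alpha.$$

To obtain a prescribed error probability, let $\mathsf h_\gamma(x)$ be the smallest $h\ge6$ with $h^\gamma e^{-h}\le x$, and let $\rho(u)=1/(\pi(1+u^2))$.

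**Corollary 1.** Let $\varepsilon_t\in(0,1/32]$ be nonincreasing with $\sum_t\varepsilon_t/t\le\delta$. The boundaries of Theorem 1 have false alarm probability at most $\delta$ for the respective choices

$$\text{(a) } h_t=\mathsf h_{1/2}(2\sqrt\pi\,\varepsilon_t),\qquad\text{(b) } h_t=\mathsf h_1(\varepsilon_t),\qquad\text{(c) } h_t(\alpha)=\mathsf h_{3/2}\big(2\sqrt\pi\,\varepsilon_t\,\rho(|u|\wedge\log t)\big).$$

For a scale $\Lambda>0$ and a positive, continuous, nonincreasing probability density $w$ on $[0,\infty)$, one may take

$$\varepsilon_t=\min\Big\{\frac1{32},\ \frac\delta\Lambda\,w\Big(\frac{1+\log t}\Lambda\Big)\Big\}.\tag{3}$$

**Theorem 2.** Fix $w$, and use (3) with $\Lambda=\log(1/\delta)$. As $\delta\to0$, each of the three boundaries in Corollary 1 has false alarm probability $(1+o(1))\delta$. If $h_t$ is replaced by $h_t-c$ for a fixed $c>0$, that probability is at least $(e^c-o(1))\delta$.

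In particular, no right-hand side in Theorem 1 can be multiplied by a constant smaller than one.

### 4.1 Properties of the bounds

Take $\Lambda=1$ and $w(s)=1/(x\log x\,(\log_2x)^2)$ with $x=e^e+s$. For fixed $\alpha$ and $\delta$, as $t\to\infty$,

$$h_t=\log_2t+(1+\gamma)\log_3t+2\log_4t+\log\frac1\delta+c_\gamma+o(1),$$

with the following values.

| Part | $\gamma$ | $c_\gamma$ |
|---|---|---|
| (a) | $1/2$ | $-\log(2\sqrt\pi)$ |
| (b) | $1$ | $0$ |
| (c) | $3/2$ | $\log(\sqrt\pi(1+u^2)/2)$ |

Thus monitoring every level at its own variance costs only $\log_3t+O(1)$ more in the exponent than monitoring one level. In (b), Chung's test shows that the coefficients of $\log_2t$ and $\log_3t$ cannot be lowered.

For finite times, take $\varepsilon_t=4\delta/(5+\log t)^2$, which is (3) with $w(s)=(1+s)^{-2}$ and $\Lambda=4$. At $\alpha=0.2$, $\delta=0.1$ and $t=10^4$, the threshold (1) is $174.1$. Part (a) gives $143.6$, and part (c), which covers all levels, gives $198.2$.

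Applying (b) to $U_i$ and to $1-U_i$, each with $\delta=0.025$, gives a two-sided 95% bound on $\sup_\alpha|M_t(\alpha)|$. The table compares it with the bound of Howard and Ramdas at their value $C=8.12$.

| $t$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Howard and Ramdas, Theorem 2 | 26.7 | 85.8 | 274.7 | 2795 |
| Corollary 1(b) | 23.2 | 71.0 | 224.5 | 2296 |

The additive terms $2$, $3$ and $8$ are not optimized. They matter for short streams, and we do not claim to be below every earlier bound at every time.

### 4.2 Monitoring procedure

**Algorithm 1** (Monitoring all levels). Choose $\Gamma_t$ from Corollary 1(b) or (c). For $t=1,2,\dots$:

1. Insert the new p-value into the sorted list $U_{(1)}\le\dots\le U_{(t)}$.
2. Raise an alarm if $k-tU_{(k)}>\Gamma_t(U_{(k)})$ for some $k$.

By concavity, checking the order statistics suffices. One may instead monitor any grid of levels, with no further correction. If the null distribution is unknown, randomized sequential ranks of a fixed score can be used, since they are i.i.d. uniform for exchangeable data (Vovk et al., 2005).

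## 5. Conclusion

The local level need not be chosen in advance. For two natural families of boundaries, the cost of monitoring all levels is bounded by an explicit series whose constant is optimal. Since $t(\hat F_t(x)-F(x))$ can be represented as $M_t(F(x))$, the same inequalities give time-uniform confidence bands for any distribution function $F$. Whether Theorem 1(b) holds without the additive $2$ remains open.

## Appendix. The general inequality and the proofs

Let $p_{t,\alpha}(j)=\mathbb P(\mathrm{Bin}(t,\alpha)=j)$.

**Definition 3** (Admissible boundary). A boundary is admissible if every $\Gamma_t$ is continuous and concave on $[0,1]$, and there are measurable functions $A_t$ with $2\le A_t\le\Gamma_t$ such that

$$\Gamma_s(\alpha)\le A_t(\alpha)+\frac st\big(\Gamma_t(\alpha)-A_t(\alpha)\big)\qquad(1\le s\le t).\tag{4}$$

Thus $A_t$ is the intercept of a supporting line in the time direction. The tangent in the level direction takes the values

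$$L=\Gamma_t(\alpha)-\alpha\Gamma_t'(\alpha),\qquad R=\Gamma_t(\alpha)+(1-\alpha)\Gamma_t'(\alpha)$$

at $0$ and $1$, where $\Gamma_t'$ is the right derivative. Both values are nonnegative. Put $B=t\alpha+\Gamma_t(\alpha)$. We often omit the arguments $(t,\alpha)$.

**Theorem 3.** Let $\Gamma$ be admissible.

**(a)** For fixed $\alpha\in(0,1)$,

$$\mathbb P(\exists t:\ M_t(\alpha)>\Gamma_t(\alpha))\le\sum_{t\ge1}\frac{A+1}t\,p_{t,\alpha}(\lfloor B\rfloor).$$

**(b)** If $\Gamma_t\equiv b_t$ and $A_t$ are constant in $\alpha$, then

$$\mathbb P(\exists t:\ M_t^*>b_t)\le\sum_{t\ge1}\frac{4(A_t+1)(b_t+1)(b_t+2)}{t^2(b_t-1)}\,\mathbb P(M_t^*\ge b_t-1).$$

**(c)** In general,

$$\mathbb P(\exists t,\alpha:\ M_t(\alpha)>\Gamma_t(\alpha))\le\sum_{t\ge1}\int_0^1\frac{2(A+1)(L+2)(R+1)}{t^2\alpha(1-\alpha)}\,p_{t,\alpha}(\lfloor B\rfloor-1)\,d\alpha.$$

### A.1 Outline of the proof

At the first crossing time, consider the level where the excess over the boundary is largest. The counting process lies below a line in three directions: at earlier times, at larger levels and at smaller levels. These constraints concern the ranks, the upper order statistics and the lower order statistics, so they are conditionally independent.

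Lemmas 1–3 handle one constraint each, and Lemma 4 multiplies them. Integrating over the overshoot gives Theorem 3. A local binomial estimate (Lemma 5) then gives Theorem 1.

### A.2 Statement and proofs of Lemmas 1–4

The first lemma is a known form of the cycle lemma; compare Kac (1954).

**Lemma 1.** If $\xi_1,\dots,\xi_n$ are exchangeable with constant sum $\sigma$, then

$$\mathbb E\Big(\min_{1\le j\le n}(\xi_1+\dots+\xi_j)\Big)^+=\frac{\sigma^+}n.$$

*Proof.* The case $\sigma\le0$ is clear. Otherwise extend the sequence periodically, with partial sums $S_j$, and put $m_i=\min_{j>i}S_j=\min_{i<j\le i+n}S_j$. Since $m_{i-1}=\min(S_i,m_i)$, we have $(m_i-S_i)^+=m_i-m_{i-1}$. For $i=1,\dots,n$ these terms sum to $\sigma$, and each has the law of the variable in the statement. ∎

Let $e_1,\dots,e_t$ be a uniformly random arrangement of $k$ ones and $t-k$ zeros, and define

$$Q_{t,k}(\mu,\omega)=\mathbb P\big(e_1+\dots+e_j-\mu j\ge\omega\ \text{ for all }1\le j\le t\big).$$

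This is nondecreasing in $k$ and nonincreasing in $\mu$. By Lemma 1,

$$\int_0^\infty Q_{t,k}(\mu,\omega)\,d\omega=\frac{(k-\mu t)^+}t.\tag{5}$$

**Lemma 2** (Daniels, 1945). Let $m\ge0$ points be i.i.d. uniform on $(0,m+d)$, where $d>0$. The probability that $(0,x]$ contains at most $x$ points for every $x>0$ is $d/(m+d)$. The same holds with "fewer than $x$".

**Lemma 3.** Let $0<d<k$, and let $Y_1,\dots,Y_{k-1}$ be i.i.d. uniform on $(0,k-d)$. Then

$$\mathbb P\big(Y_{(j)}\le j\ \text{ for all }1\le j\le k-1\big)\le\frac{2d+2}k.$$

*Proof.* Put $D=\lceil2d\rceil+1\le2d+2$. We may assume that $n=k-D\ge1$. For $0\le j\le n$, let $C_j$ be the number of points larger than $j$, and set

$$W_j=\binom{C_j}D\Big/\binom{k-j}D.$$

For $j<n$, put $y=k-d-j>1$. Given the past, $C_{j+1}$ is $\mathrm{Bin}(C_j,1-1/y)$, so $\binom{C_{j+1}}D$ has conditional mean $\binom{C_j}D(1-1/y)^D$. On the other hand,

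$$\binom{k-j-1}D\Big/\binom{k-j}D=\prod_{i=0}^{D-1}\Big(1-\frac1{y+d-i}\Big)\le\Big(1-\frac1y\Big)^D.$$

The inequality holds because $\log(1-1/x)$ is concave and increasing for $x>1$, and the numbers $y+d-i\ge2$ have mean $y+d-(D-1)/2\le y$. Hence $W$ is a submartingale, with $W_0=1-D/k$.

Stop at the first $j\in\{1,\dots,n\}$ with $Y_{(j)}>j$, that is, with $C_j\ge k-j$. At that time $C_j\le C_{j-1}\le k-j$, so $W_j=1$. If there is no such $j$, then $C_n\le D-1$ and $W_n=0$. By optional stopping, such a $j$ exists with probability at least $1-D/k$. ∎

**Lemma 4.** Let $\Gamma$ be as in Definition 3, with $A_t\ge2$ relaxed to $A_t\ge0$. Let $\tau$ be the first time at which $M_t(\alpha)>\Gamma_t(\alpha)$ for some $\alpha$. Put $\mu=(B-A)/t$ and $\omega=k-B$. Then

$$\mathbb P(\tau=t)\le\sum_{k=1}^t\int_0^1\mathbb 1\{0<\omega\le1\}\;t\,p_{t-1,\alpha}(k-1)\;Q_{t,k}(\mu,\omega)\;\frac{R+\omega}{R+\omega+t-k}\;\frac{2(L+\omega+1)}k\,d\alpha.$$

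*Proof.* Suppose that $\tau=t$. The function $M_t-\Gamma_t$ is convex between order statistics, jumps upwards at them, and is nonpositive at $0$ and $1$. It therefore attains its maximum at some $\alpha=U_{(k)}$. The maximum is $\omega>0$, and $k=A+\mu t+\omega$.

*Earlier times.* By (4), $N_s(\alpha)\le A+\mu s$ for $0\le s<t$. Hence

$$N_t(\alpha)-N_{t-j}(\alpha)-\mu j\ge\omega\qquad(1\le j\le t).\tag{6}$$

Taking $j=1$ and using $\mu\ge0$ gives $\omega\le1$.

*Other levels.* Put $\nu=t+\Gamma_t'(\alpha)$. Maximality and concavity give

$$N_t(\beta)\le k+\nu(\beta-\alpha)\qquad(0\le\beta\le1).\tag{7}$$

By the definitions of $L$ and $R$,

$$\nu(1-\alpha)=t-k+R+\omega,\qquad\nu\alpha=k-(L+\omega).$$

The first identity shows that $\nu>0$.

Now fix $k$ and condition only on $U_{(k)}=\alpha$, whose density is $t\,p_{t-1,\alpha}(k-1)$. The ranks, the set of $t-k$ larger points and the set of $k-1$ smaller points are independent.

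- Event (6) depends on the ranks and has probability $Q_{t,k}(\mu,\omega)$.
- For $\beta>\alpha$, (7) is the event of Lemma 2 for the points $\nu(U_i-\alpha)$, with $d=R+\omega$.
- For $\beta<\alpha$, (7) implies $\nu(\alpha-U_{(k-j)})\le j$ for $1\le j<k$. This is the event of Lemma 3, with $d=L+\omega$.

Multiply the three probabilities, integrate over $\alpha$ and sum over $k$. ∎

### A.3 Proof of Theorem 3

**Part (c).** A crossing of $\Gamma$ is also a crossing of $\Gamma-y$ for every $y\in(0,1)$. We apply Lemma 4 to $\Gamma-y$ and average over $y$. The shift lowers $A$, $B$, $L$ and $R$ by $y$ and leaves $\mu$ unchanged. Below, these letters keep their unshifted values.

Fix $(t,\alpha)$. Exactly one integer $k$ satisfies $\omega=k-B+y\in(0,1]$, and it is $\lfloor B\rfloor$ or $\lfloor B\rfloor+1$. If $y$ is uniform on $(0,1)$, so is $\omega$. Only $k\le t$ contributes.

In the integrand, the factors other than $Q$ have product at most

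$$\frac k\alpha\,p_{t,\alpha}(k)\cdot\frac{R+1}{t-k+1}\cdot\frac{2(L+2)}k=\frac{2(L+2)(R+1)}{k(1-\alpha)}\,p_{t,\alpha}(k-1)\le\frac{2(L+2)(R+1)}V\,p_{t,\alpha}(\lfloor B\rfloor-1).$$

Here we used $k\ge\lfloor B\rfloor\ge t\alpha+1$, together with $p_{t,\alpha}(j)\le p_{t,\alpha}(j-1)$ for $j\ge(t+1)\alpha$.

Finally, $Q_{t,k}\le Q_{t,k^*}$ for $k^*=\min(\lfloor B\rfloor+1,t)$. By (5), the average of $Q_{t,k^*}(\mu,\omega)$ over $y$ is at most $(B+1-\mu t)/t=(A+1)/t$. This proves (c).

**Part (a).** For one level, a first crossing at time $t$ with $N_t(\alpha)=k$ implies $0<\omega\le1$ and (6). Its probability is therefore at most $p_{t,\alpha}(k)Q_{t,k}(\mu,\omega)$. The same averaging applies, now with $p_{t,\alpha}(k)\le p_{t,\alpha}(\lfloor B\rfloor)$.

**Part (b).** Write $b=b_t$. For $0<x<k$ let $f_k(x)=p_{t-1,(k-x)/t}(k-1)$, and let $f_k(x)=0$ for $x\ge k$. This is the density of $Y_k=k-tU_{(k)}$ on $x>0$. It is nonincreasing for $x\ge1$, since $\alpha^{k-1}(1-\alpha)^{t-k}$ is nondecreasing for $\alpha\le(k-1)/t$.

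In Lemma 4, substitute $\alpha=(k-b-\omega)/t$. We have $L=R=b$ and $\mu\ge(k-A-1)/t$. Hence (5) gives

$$\mathbb P(\tau=t)\le\frac{A+1}t\sum_{b<k\le t}\frac{2(b+1)(b+2)f_k(b)}{k(t-k+b)}\le\frac{2(A+1)(b+1)(b+2)}{t^2}\sum_{b<k\le t}\Big(\frac{f_k(b)}k+\frac{f_k(b)}{t-k+b}\Big).$$

It remains to show that each of the last two sums is at most $\mathbb P(M_t^*\ge b-1)/(b-1)$.

*First sum.* Put $Y_0=0$, and let $E_k$ be the event that $k$ is the first index with $Y_k>b-1$. These events are disjoint and imply $M_t^*\ge b-1$.

Condition on $Y_k=b-1+\omega$, where $0<\omega<1$. The first $k$ spacings, in reverse order, are $U_{(k)}\Delta_1,\dots,U_{(k)}\Delta_k$. Here the $\Delta_i$ are exchangeable, sum to one and are independent of $U_{(k)}$. With $\xi_i=1-(k-b+1)\Delta_i$,

$$Y_k-Y_{k-j}\ge\xi_1+\dots+\xi_j\qquad(1\le j\le k).$$

So $E_k$ occurs if all these partial sums are at least $\omega$. Their minimum is at most $1$, and the full sum is $b-1$. Since $f_k(b-1+\omega)\ge f_k(b)$, Lemma 1 gives $\mathbb P(E_k)\ge f_k(b)(b-1)/k$.

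*Second sum.* We use a last-crossing argument, as in the Smirnov–Birnbaum–Tingey formula (Birnbaum and Tingey, 1951). Put $a_k=(k-b)/t$. Let $E_k'$ be the event that $N_{t-1}(a_k)=k-1$ and

$$N_{t-1}(\beta)-(k-1)<t(\beta-a_k)\qquad\text{for all }\beta>a_k.$$

These events are disjoint, and each implies $M_t(a_k)\ge b-1$. By Lemma 2, $\mathbb P(E_k')=f_k(b)\,b/(t-k+b)$. Summing over $k$ completes the proof. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Lemma 5.** Let $h\ge6$, $G=\sqrt{2Vh}$ and $y\ge0$. Every integer $j\ge t\alpha+G+h/3+1+y$ satisfies

$$p_{t,\alpha}(j)\le\frac{e^{-h}}{\sqrt{2\pi V}}\,q^{-y},\qquad q:=1+\frac{G+h/3}V\ge\max\Big\{1+\frac{2h}G,\ 1+\frac1V\Big\}.$$

*Proof.* Assume $j\le t$. Put $n=t(1-\alpha)$, $x=j-t\alpha\ge3$ and $m=t-j=n-x$. Define

$$J(x)=\int_0^x\log\frac{1+z/(t\alpha)}{1-z/n}\,dz,\qquad I(x)=\int_0^x\log(1+z/V)\,dz.$$

Then $J(x)$ is $t$ times the Kullback–Leibler divergence of Bernoulli($j/t$) from Bernoulli($\alpha$). Also $J'\ge I'$, because $1/(t\alpha)+1/n=1/V$. Therefore

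$$J(x)\ge I(x-1)+\int_m^{m+1}\log(n/z)\,dz.$$

If $m\ge1$, Stirling's formula gives

$$p_{t,\alpha}(j)\le\sqrt{\frac t{2\pi jm}}\,e^{-J(x)}\le\sqrt{\frac{n}{2\pi Vm}}\,e^{-J(x)}.$$

In this case the integral is at least $\log\frac n{m+1/2}\ge\frac12\log\frac nm$, since $nm\ge(m+\frac12)^2$. If $m=0$, then $p_{t,\alpha}(j)=e^{-J(x)}$ and the integral equals $\log(en)\ge\frac12\log(2\pi V)$. In both cases,

$$p_{t,\alpha}(j)\le(2\pi V)^{-1/2}e^{-I(x-1)}.$$

Next, $I(G+h/3)\ge h$. Indeed, with $g=\sqrt{2h/V}$, the derivative of the left side in $h$ is $(1/g+1/3)\log(1+g+g^2/6)$. This is at least $1$, because $\log(1+g+g^2/6)\ge g/(1+g/3)$, as differentiation shows. Convexity of $I$ now gives $I(x-1)\ge h+y\log q$. ∎

**Proof of Theorem 1.** Each boundary has the form $G_t+r_t$, where $G_t/\sqrt t$ and $r_t\ge2$ are nondecreasing in $t$. In (c), $G_t$ extends continuously by zero to $\alpha\in\{0,1\}$. Since $\sqrt{s/t}\le(1+s/t)/2$, each boundary is admissible with $A_t=G_t/2+r_t$.

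*(a)* Lemma 5 applies to $j=\lfloor B\rfloor$ with $y=1$. As $h\ge6$,

$$A+1=\frac G2\Big(1+\frac{2h/3+8}G\Big)\le\frac G2\Big(1+\frac{2h}G\Big).$$

The $t$-th term in Theorem 3(a) is thus at most $Ge^{-h}/(2t\sqrt{2\pi V})=h^{1/2}e^{-h}/(2\sqrt\pi\,t)$.

*(b)* Here $G=\sqrt{th/2}$ and $b=G+2$. By (2),

$$\mathbb P(M_t^*\ge G+1)\le e^{-h-4G/t}=e^{-h-2h/G}.$$

The prefactor in Theorem 3(b) equals

$$\frac{2G^2}{t^2}\Big(1+\frac6G\Big)\Big(1+\frac3G\Big)\Big(1+\frac3{G+1}\Big)\le\frac ht\,e^{12/G}.$$

The claim follows from $2h\ge12$.

*(c)* Here $G=\sqrt{2Vh}$ with $h=h_t(\alpha)$, and $r=\bar h_t/3+8$. We have $(1-\alpha)(L+2)+\alpha(R+1)\le\Gamma+2$. The inequality of arithmetic and geometric means therefore gives

$$(L+2)(R+1)\le\frac{(G+r+2)^2}{4\alpha(1-\alpha)}.$$

A second use of that inequality bounds the integrand in Theorem 3(c) by

$$\frac{(G+2r+2)(G+r+2)^2}{4V^2}\,p_{t,\alpha}(\lfloor B\rfloor-1)\le\frac{G^3}{4V^2}\Big(1+\frac{4r+6}{3G}\Big)^3p_{t,\alpha}(\lfloor B\rfloor-1).$$

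Put $\ell=r-h/3-4\ge4$. Lemma 5 applies to $j=\lfloor B\rfloor-1$ with $y=\ell+1$. For $h\ge6$ and $\ell\ge4$ we have $4r+6=4\ell+22+4h/3\le2h\ell$. By Bernoulli's inequality,

$$\Big(1+\frac{4r+6}{3G}\Big)^3\le\Big(1+\frac\ell3\cdot\frac{2h}G\Big)^3\le q^\ell.$$

The remaining factor $q^{-1}$ is at most $V/(1+V)$. So the integrand is at most

$$\frac{G^3e^{-h}}{4V^2\sqrt{2\pi V}}\cdot\frac V{1+V}=\frac{h^{3/2}e^{-h}}{2\sqrt\pi\,(1+V)}.\qquad∎$$

**Proof of Corollary 1.** Parts (a) and (b) are immediate. In (c), $h_t(\alpha)$ is nondecreasing in $t$ and bounded in $\alpha$. It remains to check concavity and the size of the integral.

*Concavity.* Put $v=\alpha(1-\alpha)$. For a smooth function $\zeta$ of the logit,

$$\frac{d^2}{d\alpha^2}\big(\sqrt v\,\zeta(u)\big)=v^{-3/2}\big(\zeta''-\zeta/4\big).$$

Let $\tilde h(u)=\mathsf h_{3/2}(2\sqrt\pi\,\varepsilon_t\rho(u))$. The argument of $\mathsf h_{3/2}$ is at most $1/(16\sqrt\pi)<6^{3/2}e^{-6}$. Hence $\tilde h=F(\text{const}+\log(1+u^2))$, where $F$ is the inverse of $h-\frac32\log h$ on $[6,\infty)$.

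We have $0<F'\le4/3$, $F''<0$ and $(\log(1+u^2))''\le2$. Thus $\tilde h''\le8/3$, and $\zeta=\tilde h^{1/2}$ satisfies

$$\frac{\zeta''}\zeta\le\frac{\tilde h''}{2\tilde h}\le\frac29<\frac14.$$

So $(v\tilde h)^{1/2}$ is concave. Since $h_t=\min(\tilde h,\bar h_t)$, the function $(vh_t)^{1/2}$ is a minimum of two concave functions.

*The integral.* As $d\alpha=V\,du/t$, the $t$-th term in Theorem 1(c) equals

$$\frac{\varepsilon_t}t\int_{\mathbb R}\rho(|u|\wedge\log t)\,\frac V{1+V}\,du.$$

The integrand is at most $\rho(u)$. For $|u|>\log t$ this follows from $V\le e^{-(|u|-\log t)}$ and $|(\log\rho)'|\le1$. The term is therefore at most $\varepsilon_t/t$.

Finally, consider (3), and put $w_\Lambda(s)=w(s/\Lambda)/\Lambda$. By monotonicity, $w_\Lambda(1+\log t)/t$ is at most the integral of $w_\Lambda$ over $[0,1]$ if $t=1$, and over $[1+\log(t-1),1+\log t]$ if $t\ge2$. Hence $\sum_t\varepsilon_t/t\le\delta$. ∎

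### A.5 Proof of Theorem 2

Corollary 1 gives the upper bound. For the lower bound we use the Borell–TIS inequality and two further results.

*Strong approximation* (Komlós, Major and Tusnády, 1975). On a suitable space there is a centered Gaussian field $K$ with covariance $(t\wedge t')(\alpha\wedge\alpha'-\alpha\alpha')$ such that, with absolute constants, for all $n\ge2$ and $x>0$,

$$\mathbb P\Big(\max_{t\le n}\sup_\alpha|M_t(\alpha)-K(t,\alpha)|>(C_1\log n+x)\log n\Big)\le C_2e^{-C_3x}.$$

*Pickands' theorem* (Piterbarg, 1996, §7; Chan and Lai, 2006, Theorem 2.1). Let $Z$ be the continuous centered stationary Gaussian field on $\mathbb R^d$ with covariance $e^{-\|x\|_1/2}$. As $z\to\infty$, with $a$ either fixed or such that $a\to0$ and $az^2\to\infty$,

$$\mathbb P\Big(\max_{[0,a]^d}Z>z\Big)\sim a^d\lambda_d(z),\qquad\lambda_d(z)=\Big(\frac{z^2}2\Big)^d\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.\tag{8}$$

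In the coordinates $s=\log t$ and $u$, the field $Z=K/\sqrt V$ is of this kind. We have $d=1$ in case (a) and $d=2$ in cases (b) and (c).

Fix $\eta\in(0,1)$ and let $\delta\to0$, so that $\Lambda=\log(1/\delta)\to\infty$. Extend $\varepsilon_t$ and $h_t$ to real $t$ by the same formulas.

**Step 1: reduction to $Z$.** Let $\mathcal D$ be the region $\eta\Lambda\le s\le\Lambda/\eta$, with the following restrictions on $u$ and the following threshold $z$:

- in (a), $u$ is fixed and $z=\sqrt{2h}$;
- in (b), $|u|\le1/(\eta\sqrt\Lambda)$ and $z=\sqrt{2h}\cosh(u/2)$;
- in (c), $|u|\le1/\eta$ and $z=\sqrt{2h}$.

On $\mathcal D$ we have $h=\Lambda+O(\log\Lambda)$, and $V$ is exponentially large in $\Lambda$. The truncations in (3) and in Corollary 1(c) are eventually inactive there. Moreover, $\Gamma_{\lfloor t\rfloor}(\alpha)\le z\sqrt V+O(\Lambda)$.

Apply the strong approximation with $x=\Lambda^2$, and apply Borell–TIS to the increments of $K$ over unit time intervals. Outside an event of probability $o(\delta)$, this gives $|M_{\lfloor t\rfloor}(\alpha)-K(t,\alpha)|\le\Lambda^4$ throughout $\mathcal D$. Outside that event, a false alarm occurs whenever $Z>z+1/\Lambda$ somewhere in $\mathcal D$.

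**Step 2: small cubes.** Put $a=1/\lceil\Lambda^{3/4}\rceil$. The grid cubes $I\subset\mathcal D$ of side $a$ cover all but a fraction $o(1)$ of $\mathcal D$. The oscillation of $z^2$ is $O(1)$ on $\mathcal D$ and uniformly $o(1)$ on each cube. Let

$$E_I=\Big\{\max_IZ>\max_Iz+1/\Lambda\Big\},\qquad z_0=\min_{\mathcal D}z.$$

By (8), uniformly in $I$,

$$\mathbb P(E_I)\sim\int_I\lambda_d(z)\asymp a^d\lambda_d(z_0)\ge\delta\Lambda^{-O(1)}.$$

We claim that $\mathbb P\big(E_I\cap\bigcup_{J\ne I}E_J\big)=o(\mathbb P(E_I))$, uniformly in $I$.

First consider cubes $J$ within sup-distance $1$ of $I$. Tile $[0,5]^d$ by grid cubes, and let $Y$ count those on which $\max Z>z_0$. By (8), both $\mathbb EY$ and $\mathbb P(Y\ge1)$ are asymptotic to $5^d\lambda_d(z_0)$. Hence

$$\mathbb E[Y;Y\ge2]\le2\big(\mathbb EY-\mathbb P(Y\ge1)\big)=o(\lambda_d(z_0)).$$

Sum over the $a^{-d}$ grid cubes in $[2,3]^d$ and use stationarity. It follows that $Z$ exceeds $z_0$ both on $I$ and on another cube within distance $1$ with probability $o(a^d\lambda_d(z_0))$.

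For the other cubes, consider $Z(x)+Z(x')$ over $x,x'\in\mathcal D$ at distance at least $1$. Its variance is at most $2+2e^{-1/2}$, and its expected supremum is $O(\sqrt{\log\Lambda})$. Since $z_0^2\sim2\Lambda$, Borell–TIS bounds the probability that it exceeds $2z_0$ by

$$\exp\Big(-(1+o(1))\frac{2\Lambda}{1+e^{-1/2}}\Big)\le\delta^{1.2}.$$

This proves the claim. The events "$E_I$ occurs and no other $E_J$ does" are disjoint. So the false alarm probability is at least

$$(1-o(1))\int_{\mathcal D}\lambda_d(z)-o(\delta).$$

**Step 3: the integral.** In (a), $\lambda_1(z)=\varepsilon_t$. In (c), $\lambda_2(z)=\varepsilon_t\rho(u)$. In (b), $z^2/2=h+hu^2/4+o(1)$, so that

$$\lambda_2(z)=(1+o(1))\,\varepsilon_t\sqrt{\frac h{4\pi}}\,e^{-hu^2/4}.$$

Furthermore,

$$\frac1\delta\int_{\eta\Lambda}^{\Lambda/\eta}\varepsilon_{e^s}\,ds\longrightarrow\int_\eta^{1/\eta}w.$$

In all three cases, $\delta^{-1}\int_{\mathcal D}\lambda_d(z)$ therefore has a limit, and this limit tends to $1$ as $\eta\to0$. This proves the first statement.

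Replacing $h$ by $h-c$ leaves Steps 1 and 2 unchanged and multiplies $\lambda_d(z)$ by $e^c+o(1)$. This proves the second statement. ∎
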